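# Abandoned Roads: What Full Utilization Guarantees for Learning in Routing Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study myopic travelers who repeatedly play a routing game with one origin-destination pair and finitely many possible network states. They follow a public Bayesian belief that is updated only from the edges they use. Suppose that every edge carries traffic in the complete information equilibrium of every state. Wu and Amin (2019) state that learning is then complete. We show that it need not be, and we determine what this *full utilization* condition does guarantee. A proper subnetwork can be the set of edges used in the limit if and only if its minimal cuts satisfy a linear condition. Among series-parallel networks, we describe explicitly those on which full utilization ensures complete learning. We also find the worst-case ratio of the expected limiting travel time to the expected complete information travel time, with the state drawn from the prior. Under full utilization, it is exactly $2$ on series-parallel networks, exactly $(3+\sqrt2)/2$ for affine costs on arbitrary networks, and infinite in general.

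**Keywords:** Routing games, Bayesian learning, Self-confirming equilibrium, Network topology, Incomplete learning.

## 1 Introduction

After a disruption, a navigation service learns the condition of a road from the travelers who drive on it. A road that looks slow attracts nobody, so the estimate of its travel time may never be corrected. The usual explanation is a pessimistic scenario: in some state that the data have not ruled out, the road is not worth taking.

In this paper, we ask what happens when no such scenario exists. *If every road is in use in every possible state, can travelers still abandon some roads forever, and how much can this cost?*

We work in the model of Wu and Amin (2019), recalled in Sec. 2. Travelers play a Wardrop equilibrium for the current public belief, and the belief is updated from noisy costs on the used edges. Wu and Amin show that the dynamics converge to a rest point, which resembles a self-confirming equilibrium (Fudenberg and Levine, 1993). Their Proposition 2 lists three sufficient conditions for complete learning. The third is that all edges are utilized in every state. This condition turns out not to be sufficient. Traffic on one unused edge can make another unused edge attractive, and different states can favor different combinations of edges. Averaging over states can then leave no edge worth trying.

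Later work obtains complete learning from other hypotheses. Wu, Amin and Ozdaglar (2020) treat general games, and require concave payoffs and a belief that is accurate near the limiting strategy. Macault, Scarsini and Tomala (2022) use random demand and noiseless observations. They prove learning on series-parallel networks with unbounded costs when demand can approach capacity, and they give counterexamples on all other networks. With fixed demand and full utilization, we find a different boundary, which passes through the series-parallel class. Li and Duan (2022) compare myopic routing with a socially optimal policy in a model with evolving road conditions. Our benchmark is instead the equilibrium of informed travelers.

Our analysis draws on the study of network topology in routing (Milchtaich, 2006; Acemoglu et al., 2018) and on the theory of substitute and complementary edges (Gale and Politof, 1981; Granot and Veinott, 1985). That theory signs the response of one edge to a change in another. We need to know which *averages* of such responses are possible. Griesbach et al. (2022) show that, for affine costs with known slopes, equilibria depend affinely on the belief within regions of fixed support. In that case the statement of Wu and Amin is correct (Proposition 1).

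We now summarize our results, all of which assume full utilization and one origin-destination pair. Theorem 1 characterizes, in every network, the subnetworks to which learning can be confined (Sec. 3). It implies that incomplete learning always leaves at least three edges unused. Theorem 2 gives the exact worst-case cost of incomplete learning: a factor of $2$ on series-parallel networks, $(3+\sqrt2)/2$ for affine costs, and no finite factor in general. Theorem 3 identifies the series-parallel networks on which learning is always complete. Finally, we give a four-node example in which learning fails with positive probability from every full-support prior (Sec. 4). Sec. 5 concludes.

## 2 Model

### 2.1 Routing Game

The network $G=(V,E)$ is a directed multigraph with origin $o$, destination $d$ and demand $D>0$. Every edge lies on a *route*, that is, a simple directed path from $o$ to $d$. A load vector is *feasible* if it is induced by splitting the demand among routes.

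The state $s$ belongs to a finite set $S$. Each cost function $\ell_e^s$ is nonnegative and differentiable, with derivative bounded below by a positive constant. We call $\ell_e^s(0)$ the *free-flow time*. For a belief $\theta\in\Delta(S)$, a Wardrop equilibrium uses only routes of least expected cost. Its load vector is unique and continuous in $\theta$. We write $w^s$ for the equilibrium load when $s$ is known, and $L^s$ for the corresponding travel time.

### 2.2 Information and Belief

The prior $\theta^0$ has full support. In each stage, travelers play the equilibrium for the current belief. The information system observes the loads and, on each used edge, the true cost plus noise. It then applies Bayes' rule. The noise vectors are i.i.d., centered Gaussian and nondegenerate.

A pair $(\bar\theta,\bar w)$ is a *rest point* if $\bar w$ is the equilibrium load for $\bar\theta$, and every state in the support of $\bar\theta$ gives each used edge $e$ the same cost $\ell^s_e(\bar w_e)$ as the true state. We use the following result.

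**Convergence** (Wu and Amin, 2019, Theorem 1; see also Wu, Amin and Ozdaglar, 2020). *For every true state and full-support prior, the belief and the load converge to a rest point with probability 1.*

Learning is *complete* if the limiting load is almost surely the complete information load of the true state.

### 2.3 Full Utilization

An instance is *fully utilized* if $w_e^s>0$ for all $e\in E$ and $s\in S$. In such an instance, a rest point has the complete information load exactly when it uses every edge.

For a function $x$ on nodes and an edge or path $P$ from $u$ to $v$, write $\partial x(P)=x(v)-x(u)$. A *potential* is a function on $V$ that vanishes at $o$ and strictly increases along every edge.

Consider a fully utilized instance. Put $p_e^s=\ell_e^s(w_e^s)>0$, and let $\pi^s(v)$ be the distance from $o$ to $v$ under these costs. Every edge lies on a shortest route, so $p^s_e=\partial\pi^s(e)$. Thus $\pi^s$ is a potential, every route costs $L^s$, and $G$ is acyclic. We therefore consider only acyclic networks. In these, the feasible loads are the nonnegative flows of value $D$.

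Fix a rest point, and let $H$ be the subgraph of used edges. Let $\mathbb E$ denote expectation over $s\sim\bar\theta$. Put $\bar p_e=\mathbb E\,\ell_e^s(\bar w_e)$, let $\bar\pi$ be the distance from $o$ under $\bar p$, and put $\bar L=\bar\pi(d)$. For every $s$ in the support of $\bar\theta$, strict monotonicity of the costs gives

$$\bar p_e=\partial\bar\pi(e),\qquad \operatorname{sign}(w_e^s-\bar w_e)=\operatorname{sign}(p_e^s-\bar p_e)\qquad(e\in H),\tag{1}$$

$$\partial\bar\pi(f)\le\bar p_f<\mathbb E\,p_f^s\qquad(f\notin H).\tag{2}$$

## 3 Limits of Learning Dynamics

A *subnetwork* $H$ is a nonempty union of routes. An *ear* of $H$ is a directed path of edges outside $H$ whose two ends, and no other nodes, belong to $H$. Every route is a concatenation of edges of $H$ and ears. In particular, every edge outside $H$ lies on an ear.

A *bond* of $H$ is a nonempty set $U\subseteq V(H)\setminus\{o\}$ such that $U$ and $V(H)\setminus U$ are both connected in $H$, ignoring directions. It is *two-way* if some ear enters $U$ and some ear leaves $U$.

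**Definition 1.** A subnetwork $H\ne G$ is a *trap* if some linear combination of indicator functions of two-way bonds strictly increases along every ear of $H$.

This definition involves only the graph.

**Theorem 1.** *For a subnetwork $H\neq G$ of an acyclic network, the following are equivalent.*

*(a) Some fully utilized instance has a rest point that uses exactly $H$.*

*(b) $H$ is a trap.*

*(c) There are a fully utilized instance and a nonempty open set of priors from which travelers use exactly $H$ in every stage.*

*The instance in (c) can be chosen so that the state affects only the free-flow times of edges outside $H$. Alternatively, it can be chosen with affine costs.*

Hence full utilization guarantees complete learning on $G$ if and only if $G$ has no trap.

A trap also leaves at least three edges unused. Otherwise it has at most two ears. With one ear there is no two-way bond. With two ears $P,P'$, every two-way bond satisfies $\partial\mathbf 1_U(P)+\partial\mathbf 1_U(P')=0$, so no combination increases along both.

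The proof uses two lemmas. The first builds an instance from prescribed loads and potentials.

**Lemma 1.** *Let $\theta$ have full support. Let $\bar w$ be feasible with support $H$, let each $w^s$ be feasible and positive, and let $\bar\pi$ and $\pi^s$ be potentials. Suppose that:*

*(i) for $e\in H$, the cost function $\ell_e^s$ passes through $(\bar w_e,\partial\bar\pi(e))$ and $(w_e^s,\partial\pi^s(e))$;*

*(ii) $\mathbb E_\theta\,\partial\pi^s(P)>\partial\bar\pi(P)$ for every ear $P$.*

*Then the other edges can be given affine costs with a common slope so that the instance is fully utilized, with $L^s=\pi^s(d)$. From every prior near $\theta$, the belief never changes and the load is always $\bar w$.*

*Proof.* For $f\notin H$, set $\ell_f^s(t)=\partial\pi^s(f)+\sigma(t-w_f^s)$. This is nonnegative for small $\sigma>0$. In state $s$, all routes cost $\pi^s(d)$ at load $w^s$, so $w^s$ is the equilibrium.

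For small $\sigma$ and beliefs near $\theta$, (ii) shows that the expected free-flow time of each ear $P$ exceeds $\partial\bar\pi(P)$. At load $\bar w$, routes in $H$ therefore cost $\bar\pi(d)$, and all others cost more in expectation. So $\bar w$ is played. By (i), the observations have the same distribution in all states. ∎

The second lemma is the electrical description of a change in flow. Give the edges of $H$ conductances $g_e>0$, and weight each forest by the product of its conductances. For a bond $U$, let $\mu_U>0$ be the total weight of spanning forests with components $U$ and $V(H)\setminus U$, divided by the total weight of spanning trees. Given flows $\zeta_P\ge0$ on the ears, write $\zeta(U)=\sum_P\zeta_P\,\partial\mathbf 1_U(P)$.

**Lemma 2.** *Let $y:V(H)\to\mathbb R$ satisfy $y(o)=0$. Put $z_e=g_e\,\partial y(e)$ on $H$ and $z_f=\sum_{P\ni f}\zeta_P$ outside $H$. Then $z$ is a circulation if and only if*

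$$y=-\sum_{U\text{ bond}}\mu_U\,\zeta(U)\,\mathbf 1_U.\tag{3}$$

*Proof.* Conservation holds automatically at nodes outside $H$. On $V(H)$, it says that the weighted Laplacian of $H$ applied to $y$ equals minus the net inflow from the ears. Delete the row and column of $o$. By the all-minors matrix-tree theorem (Chaiken, 1982), the resulting matrix has inverse $\sum_U\mu_U\mathbf 1_U\mathbf 1_U^{\top}$. ∎

*Proof of Theorem 1.* Clearly (c) implies (a).

**(a) implies (b).** Fix $s$ in the support of $\bar\theta$, and put $y^s=\pi^s-\bar\pi$ and $z^s=w^s-\bar w$. By (1), there are conductances with $z_e^s=g_e\,\partial y^s(e)$ on $H$. Decomposing $w^s$ into routes expresses $z^s$ outside $H$ through nonnegative ear flows. Since $z^s$ is a circulation, (3) applies to $y^s$ on $V(H)$.

If $U$ is not two-way, the numbers $\partial\mathbf 1_U(P)$ and $\zeta(U)$ all have the same weak sign. The term of $U$ in (3) is then nonincreasing along every ear. Let $x^s$ be the sum of the remaining terms. For every ear, (2) gives

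$$\mathbb E\,\partial x^s(P)\ge\mathbb E\,\partial y^s(P)>0 .$$

Thus $\mathbb E\,x^s$ shows that $H$ is a trap.

**(b) implies (c).** Let $\sum_{s=1}^K x_s\mathbf 1_{U_s}$ strictly increase along every ear, with each $U_s$ two-way. We create one state per term. Since ears cross $U_s$ in both directions, there are strictly positive ear flows $\zeta^s$ with $\zeta^s(U_s)=-x_s$.

Give the edges of $H$ that cross $U_s$ total conductance $1$, and give each other edge conductance $M$. Let $n=|V(H)|$. The forests counted in $\mu_{U_s}$ have total weight $AM^{n-2}$ for some $A>0$. Every other two-component spanning forest contains a crossing edge and has weight $O(M^{n-3})$. The spanning trees have total weight $AM^{n-2}+O(M^{n-3})$. Hence the function $y^s$ given by (3) tends to $x_s\mathbf 1_{U_s}$ as $M\to\infty$.

Fix $M$ so large that $\sum_s y^s$ strictly increases along every ear. Let $z^s$ be the circulation from Lemma 2, which is positive outside $H$. Extend $y^s$ by zero to $V$. Choose any feasible $\bar w$ with support $H$ and any potential $\bar\pi$. Let $t_s$ be the $s$-th power of a small $\varepsilon>0$, and set

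$$w^s=\bar w+t_sz^s,\qquad \pi^s=\bar\pi+t_sy^s,\qquad \theta(s)\propto1/t_s .$$

For small $\varepsilon$, the loads $w^s$ are positive, the $\pi^s$ are potentials, and condition (ii) of Lemma 1 holds.

On an edge $e\in H$, the displacements $t_sz_e^s$ and $t_s\partial y^s(e)$ have the same sign. Nonzero displacements for different states have different orders of magnitude. The distinct points prescribed in (i) are therefore ordered in the same way by both coordinates, and a single smooth cost function passes through all of them. Lemma 1 gives (c), with uncertainty only in the free-flow times outside $H$.

For the affine version, use instead the line through $(\bar w_e,\partial\bar\pi(e))$ whose slope is the reciprocal of the conductance of $e$ in state $s$. These lines have nonnegative intercepts if $\bar\pi$ is chosen as a large enough multiple of a potential. ∎

## 4 Rest Points Analysis

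We first bound the loss at a rest point. We then identify settings in which there is no loss, and close with an example.

### 4.1 Comparison with Complete Information Equilibrium

Draw the true state from the prior, and run the dynamics. Define the *price of incomplete learning* as

$$\rho=\frac{\text{expected limiting travel time }\bar L}{\sum_s\theta^0(s)L^s}.$$

Without full utilization, $\rho$ is unbounded even on two parallel edges with affine costs. Take $D=1$ and $\ell_1(t)=t$. Let $\ell_2(t)=\varepsilon t$ with probability $1-\varepsilon$, and $\ell_2(t)=\varepsilon t+2/\varepsilon$ otherwise. The second edge is never tried, and $\rho\ge1/(2\varepsilon)$.

A network is *series-parallel* if it is built from single edges by series and parallel composition.

**Theorem 2.** *Over fully utilized instances, the supremum of $\rho$ equals:*

*(i) $2$ on series-parallel networks, whether costs are arbitrary or affine;*

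*(ii) $(3+\sqrt2)/2\approx2.207$ on arbitrary networks with affine costs;*

*(iii) $\infty$ on arbitrary networks with arbitrary costs.*

Affine costs may have state-dependent slopes and intercepts.

*Proof of the upper bounds.* When the state is drawn from the prior, the belief is a bounded martingale, so $\bar\theta$ has mean $\theta^0$. It therefore suffices to bound $\bar L/\Lambda$ at each rest point, where $\Lambda=\mathbb E\,L^s$.

**(i)** For each $s$ in the support of $\bar\theta$, some route has $w_e^s\ge\bar w_e$ on all its edges (cf. Milchtaich, 2006). To find it, at each parallel composition choose a part whose total flow has not decreased. By (1), the sum of $\bar p_e$ over the edges of this route that lie in $H$ is at most $L^s$.

Let the route $r$ minimize $\sum_{e\in r\cap H}\bar p_e$. This minimum is at most every such $L^s$, and hence at most $\Lambda$. By (2),

$$\bar L\le\sum_{e\in r\cap H}\bar p_e+\sum_{f\in r\setminus H}\mathbb E\,p_f^s\le2\Lambda .$$

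**(ii)** We sum an inequality over edges, as in price of anarchy proofs (Correa, Schulz and Stier-Moses, 2008). Put $\hat w=\mathbb E\,w^s$, $\hat p=\mathbb E\,p^s$ and $\kappa=3-2\sqrt2$, so that $(1+\kappa)^2=8\kappa$. We claim that every edge satisfies

$$\hat w_e\bar p_e-\kappa\bar w_e\bar p_e\le\hat w_e\hat p_e+\mathbb E[w_e^sp_e^s]-\kappa\bar w_e\hat p_e.\tag{4}$$

Outside $H$, this follows from $\bar w_e=0$ and (2). On $H$, put $t=w_e^s/\bar w_e$ and $p=p_e^s/\bar p_e$. Since costs are affine, increasing and nonnegative, $t\le p\le1$ when $t\le1$, and $p\ge1$ when $t>1$. Inequality (4) becomes

$$\mathbb E[t(1-p)]-\kappa\le(\mathbb E p)(\mathbb E t-\kappa).\tag{5}$$

On the event $t>1$, the coefficient of $p$ in the right side minus the left side is $\mathbb Et+t-\kappa>0$. So we may assume that $p=1$ there.

Let $u=\min(t,1)$ and $a=\mathbb Eu$. Then $u\le p\le1$ and $t(1-p)\le u(1-u)$. By Jensen's inequality, the left side of (5) is at most $a-a^2-\kappa$. If $\mathbb Et<\kappa$, the right side is at least $\mathbb Et-\kappa\ge a-\kappa$, which suffices. Otherwise it is at least $a(a-\kappa)$, and

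$$a(a-\kappa)-(a-a^2-\kappa)=2\Big(a-\frac{1+\kappa}4\Big)^2\ge0 .$$

This proves (4).

Every route costs $L^s$ under $p^s$, and at least $\bar L$ under $\bar p$. Thus

$$\sum_e\hat w_e\hat p_e=\sum_e\mathbb E[w_e^sp_e^s]=\sum_e\bar w_e\hat p_e=D\Lambda,\qquad \sum_e\hat w_e\bar p_e\ge\sum_e\bar w_e\bar p_e=D\bar L .$$

Summing (4) gives $(1-\kappa)\bar L\le(2-\kappa)\Lambda$, and $(2-\kappa)/(1-\kappa)=(3+\sqrt2)/2$. ∎

All three lower bounds come from one construction. It shows that abandoned edges can make a part of the network almost twice as slow, even though that part carries less traffic than it would under complete information.

**Lemma 3.** *Let $G_0$ be an acyclic network with feasible loads $\bar w,w$ and potentials $\pi,\pi'$. Put $\lambda_e=\partial\pi'(e)/\partial\pi(e)$. Suppose that every edge has one of two types:*

- *type I: $w_e<\bar w_e$ and $\lambda_e<1$;*
- *type II: $w_e>\bar w_e$ and $1/2<\lambda_e<1$.*

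*By replacing the type II edges with series-parallel networks, one obtains fully utilized instances with $\rho$ arbitrarily close to $\pi(d)/\pi'(d)$. If $w_e/\bar w_e<\lambda_e$ on every type I edge, the costs can be affine.*

*Proof.* Mix a small amount of each load vector into the other. This makes both positive and preserves the strict inequalities.

We use the following observation. The line through two positive points $(\bar t,\bar p)$ and $(t,p)$ is a valid cost function if

$$p/\bar p\ \text{ lies strictly between }1\text{ and }t/\bar t.\tag{6}$$

There are $m+1$ states. State $0$ has probability $\eta$, and states $1,\dots,m$ share the remainder equally. Fix a small $\gamma>0$. On $G_0$, prescribe the following loads and potentials:

- $(\bar w,\pi)$ at the rest point;
- $(w,\pi')$ in states $1,\dots,m$;
- $(1-\gamma)(\bar w,\pi)+\gamma(w,\pi')$ in state $0$.

On a type I edge, the three prescribed load-cost points are positive and lie on an increasing line. So some cost function passes through them. Under the additional hypothesis, (6) shows that the line itself can be used.

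Consider a type II edge. Choose units in which its load and cost at the rest point are both $1$. In states $1,\dots,m$ they are $t>1$ and $\lambda\in(1/2,1)$. In state $0$ they are $t_0=1+\gamma(t-1)$ and $1-\gamma+\gamma\lambda$.

Replace the edge by $m$ parallel branches, followed by two parallel edges $e_0,f_0$. Branch $j$ consists of two parallel edges $e_j,f_j$, followed by an edge $h_j$. At the rest point, all the $f$-edges are unused and the branches carry equal loads.

Put $\beta=(1-\gamma)/2$. Take $\gamma$ small enough that $\beta<\lambda-t\gamma$ and $\lambda<2\beta$ for every type II edge. Choose $\gamma'\in(\gamma,t\gamma)$, so that $T=\lambda-\gamma'$ lies in $(\beta,2\beta)$. Choose $\beta'\in(\beta,T)$, and $\omega\in(1,t_0)$ with $2(\omega-1)\beta<\gamma\lambda$. For a small $\nu>0$, prescribe these potential increments, for $1\le j\le m$:

| | $e_j,f_j$ | $h_j$ | $e_0,f_0$ |
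|---|---|---|---|
| rest point | $\beta$ | $\beta$ | $\gamma$ |
| state $j$ | $T-\beta'$ | $\beta'$ | $\gamma'$ |
| state $i\notin\{0,j\}$ | $\beta-\nu$ | $T-\beta+\nu$ | $\gamma'$ |
| state $0$ | $\omega\beta$ | $\omega\beta$ | $\gamma\lambda-2(\omega-1)\beta$ |

All entries are positive, and each row sums to the required total.

In state $i\ge1$, send almost all the load along $f_i,h_i,e_0$. In state $0$, divide almost all the load equally among the paths $e_j,h_j,f_0$. In each state, spread the small remainder over all paths. For $m\ge2$, condition (6) then holds on every $e$-edge and $h$-edge:

- In state $i\geq1$, edge $h_i$ has load ratio near $mt>2$ and cost ratio in $(1,2)$. Edge $e_0$ has load ratio near $t$ and cost ratio $\gamma'/\gamma\in(1,t)$.
- In state $0$, the edges $e_j,h_j$ with $j\ge1$ have load ratio near $t_0$ and cost ratio $\omega\in(1,t_0)$.
- In every other case, the load ratio is near $0$ and the cost ratio lies in $(0,1)$.

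It remains to check condition (ii) of Lemma 1. The mean increment on $f_0$ exceeds $(1-\eta)\gamma'$, which exceeds $\gamma$ for all small $\eta$. The mean increment on $f_j$, for $j\ge1$, exceeds

$$\eta\omega\beta+(1-\eta)(1-1/m)(\beta-\nu).$$

For fixed $\eta$, this exceeds $\beta$ when $m$ is large and $\nu$ is small. There are finitely many type II edges, so the same $\eta,m,\nu$ serve for all of them.

Lemma 1 now gives an instance with $\bar L=\pi(d)$ and $\pi'(d)\le\mathbb E\,L^s\le\pi'(d)+\eta\pi(d)$. Let $\eta\to0$. ∎

*Proof of the lower bounds in Theorem 2.*

**(i)** Apply Lemma 3 to two parallel edges with $\bar w=(1,0)$, $w=(0,1)$, $\pi(d)=1$ and $\pi'(d)=1/2+\varepsilon$. The resulting instances are series-parallel and affine.

**(ii)** Fix integers $N>n\ge1$, and put $\tau=n/(n+N)<1/2$. The nodes are the integer points $(j,i)$ on the boundary of $[0,N]\times[0,n]$, with $o=(0,0)$ and $d=(N,n)$. The demand is $n$. The edges and the load $\bar w$ are as follows.

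- *Vertical edges.* For $1\le i\le n$, the edge $(0,i-1)\to(0,i)$ has load $n-i+1$, and $(N,i-1)\to(N,i)$ has load $i$. For $0<j<N$, the edge $(j,0)\to(j,n)$ has load $1$.
- *Diagonal edges.* For $1\le c<N+n$, an edge with load $1$ runs from the upper left to the lower right end of the segment $j+i=c$ in the rectangle.
- *Horizontal edges.* These are $(0,i)\to(N,i)$ for $0\le i\le n$, and $o\to(j,0)$ and $(j,n)\to d$ for $0<j<N$. They have load $0$.

Flow is conserved at every node other than $o$ and $d$. Exactly $n+N$ routes avoid the diagonals. Let $w$ send $\tau$ along each of them. Then $w=\tau\bar w$ on vertical edges, $w=0$ on diagonals, and $w>0$ on horizontal edges. Set

$$\pi(j,i)=2(1-\tau)j+i,\qquad \pi'(j,i)=(1-\tau+\varepsilon)j+(\tau+2\varepsilon)i .$$

For small $\varepsilon>0$, both are potentials. The ratios $\lambda_e$ on vertical, diagonal and horizontal edges are respectively

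$$\tau+2\varepsilon,\qquad 1-\frac{\varepsilon}{1-2\tau},\qquad \frac12+\frac{\varepsilon}{2(1-\tau)} .$$

So the affine version of Lemma 3 applies, with the horizontal edges of type II. As $\varepsilon\to0$,

$$\frac{\pi(d)}{\pi'(d)}\to\frac{2(1-\tau)^2+\tau}{(1-\tau)^2+\tau^2}.$$

This tends to $(3+\sqrt2)/2$ as the rational number $\tau$ tends to $1-1/\sqrt2$.

**(iii)** We use the Braess graphs of Roughgarden (2006). The nodes are $a_0=o,a_1,\dots,a_k$ and $b_1,\dots,b_k,b_{k+1}=d$. The type I edges are $o\to a_i$, $a_i\to b_i$ and $b_i\to d$, for $1\le i\le k$. The type II edges are $a_{i-1}\to b_i$, for $1\le i\le k+1$.

Let $\bar w$ send $k+1$ along each of the $k$ routes $o,a_i,b_i,d$. Let $w$ send $k$ along each of the $k+1$ routes that contain a type II edge and no edge $a_i\to b_i$. Put $\pi(a_i)=i$ and $\pi(b_i)=i+3$. For $1\le i\le k$, put $\pi'(a_i)=1/2$ and $\pi'(b_i)=3$, and put $\pi'(d)=7/2$.

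Type I edges lose load and have $\lambda_e<1$. Type II edges gain load and have $\lambda_e\in\{5/8,3/4\}$. Lemma 3 gives values of $\rho$ arbitrarily close to $2(k+4)/7$, which is unbounded in $k$. ∎

### 4.2 Complete Learning

A series-parallel network with several edges is a series or a parallel composition of at least two *parts*, none of which is a composition of the same kind. Repeating this decomposition down to single edges gives its *components*, including $G$ itself.

Call a component *branching* if it contains more than one path between its terminals. Call it *forked* if it is, or contains, a parallel component with two branching parts.

**Theorem 3.** *On a series-parallel network $G$, full utilization guarantees complete learning if and only if no series component other than $G$ has two distinct parts of which one is forked and the other is branching.*

The condition holds for parallel networks. It also holds for extension-parallel networks, in which each series component has at most one branching part, and for series compositions of these. It fails for the nine-edge network obtained by putting one edge in parallel with the construction of Lemma 3 for $m=2$.

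*Proof.* **Necessity.** Let a series component $X\ne G$ have a forked part $K$ and another branching part $K'$. Inside $K$, choose a parallel component with branching parts $B_1,B_2$. Both are series components. In each of $B_1,B_2,K'$, choose a minimal parallel component and delete one of its parts. The deleted parts are paths $P_1,P_2,P_3$. They are exactly the ears of the remaining subnetwork $H$.

A *split* of a component divides its nodes in $H$ into two sets, each connected in $H$, with one terminal in each. To split a series component, split any one part. To split a parallel component, split all its surviving parts. Thus any split extends to every larger component.

For $i=1,2$, some split of $B_i$ separates the ends of $P_i$. Another does not, since we can split a part of $B_i$ that does not contain $P_i$. Hence $K$ has splits that separate the ends of $P_1$ only, of $P_2$ only, and of both. Also, $K'$ has a split that separates the ends of $P_3$.

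Take one of the three splits of $K$, and let $U$ be the set of nodes between it and the split of $K'$. This set is connected in $H$. So is its complement, because $X$ is a part of a parallel component, whose other parts join the terminals of $X$. We obtain three two-way bonds. Up to a common sign, their increments on $(P_1,P_2,P_3)$ are

$$(1,0,-1),\qquad(0,1,-1),\qquad(1,1,-1).$$

These vectors span $\mathbb R^3$. So $H$ is a trap, and Theorem 1 applies.

**Sufficiency.** Suppose that the condition holds and that a rest point uses $H\neq G$. Call a component *live* if it contains an edge of $H$. Call it *marked* if it is a live parallel component with a part that is not live. Call it *affected* if it is or contains a marked component. A live component is either affected or contained in $H$. Affected components are branching.

Fix $s$ in the support of $\bar\theta$. For a component $K$, let $z_K$ be its total flow under $w^s$ minus its total flow under $\bar w$. Let $\delta_K$ be the increment of $\pi^s-\bar\pi$ between its terminals. Induction from (1) gives

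$$K\subseteq H\ \Rightarrow\ \operatorname{sign}z_K=\operatorname{sign}\delta_K;\qquad K\text{ live and }z_K\le0\ \Rightarrow\ \delta_K\le0.\tag{7}$$

For the second implication at a parallel component, note that parts that are not live have $z\ge0$. So some live part has $z\le0$.

For each affected $K$, define a nonempty set $Q(K)$ of marked components, independently of $s$:

- if $K$ is marked, $Q(K)=\{K\}$;
- if $K$ is parallel and unmarked, use the set of one affected part;
- if $K$ is a series component, take the union over its affected parts.

Put $\sigma_K=\sum_{Y\in Q(K)}\delta_Y$. Summing (2) along an unused path through each $Y$ gives $\mathbb E\,\sigma_K>0$.

*Claim A. If $K$ is affected and not forked, then $\sigma_K\le0$ when $z_K\le0$, and $\sigma_K\le\delta_K$ when $z_K\ge0$.*

We use induction. For a marked component, this follows from (7). For a series component, add the inequalities for its affected parts, and apply (7) to the others.

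An unmarked parallel component has exactly one affected part $B$, and its other parts lie in $H$. If $z_B\ge0$, then $\sigma_K\le\delta_B=\delta_K$, which gives both assertions by (7). If $z_B<0$, then $\sigma_K\le0$ and $\delta_K=\delta_B\le0$. The other parts then have $z\le0$, so $z_K<0$ and the second assertion is vacuous.

*Claim B. Let $K$ be affected, and suppose that $K\ne G$ if $K$ is a series component. Then $\delta_K\le0$ implies $\sigma_K\le0$.*

If $K$ is not forked, use Claim A. If it is marked, there is nothing to prove. If it is parallel and unmarked, apply induction to the chosen part.

Otherwise, $K$ is a forked series component. By hypothesis, it consists of one branching part $B$ and single edges, which lie in $H$. If $z_K\le0$, then $\delta_B\le0$ by (7). If $z_K>0$, the single edges have positive increments, so $\delta_B\le\delta_K\le0$. In both cases, apply induction to $B$.

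Finally, let $K$ be an affected part of $G$ if $G$ is a series composition, and let $K=G$ otherwise. Then $z_K=0$. By (7) and Claim B, $\sigma_K\le0$ for every state in the support. This contradicts $\mathbb E\,\sigma_K>0$. ∎

Restrictions on the uncertainty can also restore complete learning, on any network.

**Proposition 1.** *A fully utilized instance has complete learning under either of the following conditions.*

*(1) The state set is a product over edges: for any states $(s_e)_{e\in E}$, some state $s$ has $\ell_e^s=\ell_e^{s_e}$ for all $e$.*

*(2) Costs are affine with state-independent slopes.*

*Proof.* Consider a rest point. Under the first condition, take a state with the true cost functions on $H$ and the largest possible free-flow time on every other edge. Then $\bar w$ is the equilibrium of that state, so $H=G$.

Under the second condition, the expected costs at load $\mathbb E\,w^s$ are $\mathbb E\,p^s$, as in Griesbach et al. (2022, Lemma 1). All routes have the same expected cost there, so $\bar w=\mathbb E\,w^s>0$. ∎

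### 4.3 Examples and Discussion

The following example can be checked without the preceding theory. The nodes are $o,a,b,d$, and the demand is $20$. The subnetwork $H$ has edges $e_1=oa$, $e_2=ad$, $e_3=ob$ and $e_4=bd$. There are three further edges $f_1=oa$, $f_2=ab$ and $f_3=bd$.

The costs on $H$ are known. They are $\psi$ on $e_1,e_4$ and $\psi+10$ on $e_2,e_3$, where $\psi$ is any cost function with

$$\psi(4)=4,\quad\psi(9)=9,\quad\psi(10)=10,\quad\psi(10.25)=14,\quad\psi(10.5)=18 .$$

Edge $f_i$ has cost $\varphi_i^s+t/10$ at load $t$. The three states and their equilibria are:

| $s$ | $(\varphi_1^s,\varphi_2^s,\varphi_3^s)$ | loads on $e_1,\dots,e_4$ | loads on $f_1,f_2,f_3$ | $\pi^s$ at $a,b,d$ |
|---|---|---|---|---|
| 1 | $(17.95,\ 0.8,\ 17.95)$ | $10.5,\ 9,\ 9,\ 10.5$ | $0.5,\ 2,\ 0.5$ | $18,\ 19,\ 37$ |
| 2 | $(3.3,\ 14.925,\ 8.925)$ | $4,\ 10.25,\ 9,\ 9$ | $7,\ 0.75,\ 0.75$ | $4,\ 19,\ 28$ |
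| 3 | $(8.925,\ 14.925,\ 3.3)$ | $9,\ 9,\ 10.25,\ 4$ | $0.75,\ 0.75,\ 7$ | $9,\ 24,\ 28$ |

In each row, flow is conserved and every edge cost equals the increment of $\pi^s$. So the instance is fully utilized.

Now put load $10$ on each edge of $H$. The travel times to $a,b,d$ are $10,20,30$. Under the uniform belief, the expected free-flow times of $f_1,f_2,f_3$ are $30.175/3$, $30.65/3$ and $30.175/3$. All three exceed $10$. Thus, from every prior near the uniform one, these edges are never tried. This contradicts Proposition 2(3) of Wu and Amin (2019).

In fact, the three edges are abandoned with positive probability from *every* full-support prior, in every true state. If none is used in the first stage, the belief never moves. Otherwise, Bayes' rule multiplies $\theta(s)$ by a positive constant depending on $s$ and by $\exp(\sum_i\xi_i\varphi_i^s)$. Here the sum runs over the used edges $f_i$, and $\xi$ is a nondegenerate Gaussian vector.

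Each $f_i$ has a unique state with the smallest free-flow time. With positive probability, the next belief is therefore so close to certainty about one state that all edges are used. The three vectors $\varphi^s$ are affinely independent, so the following update reaches any nonempty open subset of the simplex with positive probability. In particular, it can reach the open set of beliefs on which the dynamics stop.

The example shows that checking each scenario separately cannot certify complete learning. Every scenario may justify every road, while their average justifies none of the three.

## 5 Concluding Remarks

In networks with one origin-destination pair, full utilization ensures complete learning exactly when the network has no trap. When traps exist, it still limits the expected loss to a factor of $2$ on series-parallel networks and $(3+\sqrt2)/2$ under affine costs, and both constants are sharp.

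Two questions remain. Theorem 1 gives a finite test for any network, but we have an explicit structural description of trap-free networks only in the series-parallel case. It would be useful to know whether they can be recognized in polynomial time in general. It would also be of interest to find the sharp cost bounds for several origin-destination pairs.
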